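\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=2.5cm,vmargin=2.3cm]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Pn}{\mathcal P_n}
\newcommand{\negl}{O(n^{-\infty})}

\begin{document}

\title{Sharp rates for recovering a Student $t$ distribution from its inter-order relations at rational thresholds, with an application to $L_p$-quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
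Bignozzi, Merlo and Petrella related the partial moments of orders $n-j$ and $j-1$, $j\in\{1,\ldots,n\}$, of a Student $t$ distribution with $n$ degrees of freedom. We determine how far from the Student $t$ a continuous distribution with $n-1$ finite moments can be if it satisfies these relations on a fixed finite set of rational thresholds. As $n\to\infty$, the largest Kolmogorov distance has exact order $1$ for one threshold, $n^{-1/2}$ for two thresholds or a triple $\{-m,0,m\}$, and $n^{-3/4}$ for every other set. If only upper partial moments are used, and the laws are conditioned to exceed the smallest threshold, the three orders become $1$, $1$ and $n^{-3/4}$. The same rates hold for almost every set of real thresholds, and the lower bounds hold for all sets. We also show that the $L_p$-quantiles of orders $1,\ldots,n$ on a fixed central range of levels determine the Student $t$ distribution with accuracy of exact order $n^{-3/4}$.
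\end{abstract}

\section{Introduction}
Partial moments measure the excess of a random variable over a threshold, or its shortfall below it. They are standard tools in decision analysis and risk theory \citep{winkler}, and they enter the equations that define expectiles \citep{newey} and $L_p$-quantiles \citep{chen}. Those of the Student $t$ distribution have an unusual symmetry. \citet{BMP22} proved that, with $n$ degrees of freedom and at any threshold $m$, the partial moments of orders $n-j$ and $j-1$ have ratio $(m^2+n)^{(n-2j+1)/2}$, for $j\in\{1,\ldots,n\}$. They deduced that the $L_j$- and $L_{n-j+1}$-quantiles agree at all levels. The case $j=1$ of this equality is due to \citet{BBP17}, and real orders are treated in \citet{BMP24}.

Here we ask how much of the distribution these relations capture. \citet{koenker} showed that equality of quantiles and expectiles at all levels singles out the Student $t$ with two degrees of freedom, up to location and scale. Other characterizations, such as those of \citet{yanev}, also assume an identity at a continuum of points. Finitely many thresholds give only finitely many moment conditions, so the question becomes quantitative. When the \emph{values} of finitely many moments are prescribed, such questions belong to the Chebyshev--Markov--Stieltjes theory; see \citet{akhiezer} and \citet{lindsay}. The inter-order relations prescribe only certain ratios, and we are not aware of an earlier quantitative converse to them.

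Our first contribution is a set of explicit examples. For any fixed $M$, we construct a distribution that satisfies all the relations at all thresholds $m\le M$ and lies at Kolmogorov distance at least $cn^{-3/4}$ from the Student $t$. Further examples give larger distances when there are at most two thresholds, or when the thresholds are $-m,0,m$.

Our main contribution is that these examples are optimal, up to constants, for every finite set of rational thresholds and for almost every finite set of real ones. For instance, the relations for upper and lower partial moments at $-1,0,1$ determine the law to order $n^{-1/2}$, while those at $0,1,2$ determine it to order $n^{-3/4}$. No larger fixed finite set improves the latter order. As an application, we find the exact accuracy with which the $L_p$-quantiles of integer order, on a central range of levels, determine the Student $t$.

The proofs start from an angular variable in which each relation says that a measure is symmetric on an arc, when tested against trigonometric polynomials. This variable is familiar from the characterization of the Cauchy law by \citet{williams}. The use of incommensurable translations is also classical; see \citet{finewilf} and, for the exponential law, \citet{marsaglia}. The difficulty here is that the symmetries are known only up to a finite resolution, which varies along the arc, and that for rational thresholds the translations become commensurable as $n\to\infty$.

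Section \ref{sec:bg} fixes the notation and states two tools from the literature. Section \ref{sec:main} presents the results on partial moments, and Section \ref{sec:lp} the application to $L_p$-quantiles. The longer proofs are in the Appendix.

\section{Mathematical background}\label{sec:bg}
Throughout, $n\ge2$ is an integer and $T_n$ is a Student $t$ random variable with density
\[
f_n(y)=f_n(0)\left(1+y^2/n\right)^{-\frac{n+1}{2}}.
\]
Recall that $f_n(0)\le 1/2$ and $f_n(0)\to(2\pi)^{-1/2}$. The letter $Y$ always denotes a random variable with a continuous distribution function and $\E|Y|^{n-1}<\infty$. For $0\le a\le n-1$, its upper and lower partial moments are
\[
U_a(m)=\E[(Y-m)^a\one_{\{Y>m\}}],\qquad V_a(m)=\E[(m-Y)^a\one_{\{Y<m\}}].
\]
The \emph{upper} and \emph{lower relations at $m$} are, respectively,
\begin{align}
U_{n-j}(m)&=(m^2+n)^{\frac{n-2j+1}{2}}\,U_{j-1}(m),\qquad j=1,\ldots,n,\label{eq:U}\\
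V_{n-j}(m)&=(m^2+n)^{\frac{n-2j+1}{2}}\,V_{j-1}(m),\qquad j=1,\ldots,n.\label{eq:V}
\end{align}
They hold for $T_n$ at every $m$ \citep[Theorem 3.6 and Corollary 3.7]{BMP22}. The lower relations for $Y$ at $m$ are the upper relations for $-Y$ at $-m$.

We write $D(Y)=\sup_y|\PP(Y\le y)-\PP(T_n\le y)|$. When $\PP(Y>m)>0$, we write $D_m(Y)$ for the same distance between the law of $Y$ given $Y>m$ and that of $T_n$ given $T_n>m$. The distance from $x$ to the nearest integer is $\|x\|$. The positive constants $c$ and $C$ may change from line to line. They may depend on the fixed thresholds or levels, but not on $n$ or $Y$. Estimates are asserted for $n\ge n_0$, where $n_0$ does not depend on $Y$, and $x_n\asymp y_n$ means $cy_n\le x_n\le Cy_n$.

The first tool is Selberg's construction \citep[Chapter 1]{montgomery}. Let $\alpha>0$, let $I$ be a closed interval of length $|I|<\alpha$, and let $K\ge1$ be an integer. There are real trigonometric polynomials $\sigma^\pm(t)=\sum_{|k|\le K}\sigma_k^\pm e^{2\pi\ii kt/\alpha}$ such that
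\begin{equation}\label{eq:selberg}
\sigma^-\le\one_{I+\alpha\Z}\le\sigma^+,\qquad \sigma_0^\pm=\frac{|I|}{\alpha}\pm\frac1{K+1}.
\end{equation}
These properties imply $|\sigma_k^\pm|\le2$.

The second tool is the theorem of \citet{baker}, applied to the logarithms of $-1$ and $e^{2\ii d}$. Let $0<d<1$, and suppose that $e^{2\ii d}$ is a root of a quadratic polynomial with integer coefficients of modulus at most $H$. If $h,k$ are integers of modulus at most $B$, where $B,H\ge3$, and $k\pi\ne hd$, then
\begin{equation}\label{eq:baker}
|k\pi-hd|\ge\exp(-C\log H\log B),
\end{equation}
with $C$ an absolute constant. It is needed only for the upper bound of order $n^{-1/2}$.

\section{Converses to the relations between partial moments}\label{sec:main}
We begin by rewriting the relations. Let $\theta(y)=\pi/2-\arctan(y/\sqrt n)$, a decreasing bijection of $\R$ onto $(0,\pi)$. The \emph{angular measure} of $Y$ is the finite atomless measure
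\[
\eta(A)=\E\left[(1+Y^2/n)^{\frac{n-1}{2}}\one_{\{\theta(Y)\in A\}}\right].
\]
Thus $\theta(Y)$ has law $\sin^{n-1}x\,\eta(\mathrm dx)$, and the angular measure of $T_n$ is $f_n(0)\sqrt n\dd x$.

Let $\Pn$ be the space of complex homogeneous polynomials of degree $n-1$ in $\cos x$ and $\sin x$. It is spanned by $e^{\ii kx}$, $k=-(n-1),-(n-3),\ldots,n-1$, and is invariant under translations. We call a finite signed measure \emph{balanced} on $(x_0,x_1)$ if, for every $P\in\Pn$, the function $P(x)-P(x_0+x_1-x)$ has integral zero over that interval.

\begin{lemma}\label{lem:angle}
Let $\ell=\theta(m)$. The upper relations at $m$ hold if and only if $\eta$ is balanced on $(0,\ell)$. The lower relations at $m$ hold if and only if $\eta$ is balanced on $(\ell,\pi)$.
\end{lemma}
\begin{proof}
For $x=\theta(y)$ we have $(y-m)/\sqrt{m^2+n}=\sin(\ell-x)/\sin x$. Hence
\begin{equation}\label{eq:angle}
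(m^2+n)^{-a/2}\,U_a(m)=\int_0^\ell\sin^a(\ell-x)\sin^{n-1-a}x\dd\eta(x).
\end{equation}
For $a=0,\ldots,n-1$ the integrands form a basis of $\Pn$, and $x\mapsto\ell-x$ exchanges $a$ with $n-1-a$. This proves the first statement. Replacing $Y$ by $-Y$ replaces $x$ by $\pi-x$ and gives the second.
\end{proof}

The next example limits what can be learned from thresholds that are bounded above.

\begin{proposition}\label{prop:example}
Fix $M\in\R$. For all large $n$ there is a random variable $Y_n$ with a continuous positive density such that:
\begin{enumerate}
\item[(1)] its upper and lower partial moments of orders $0,\ldots,n-1$ equal those of $T_n$ at every $m\le M$;
\item[(2)] $D(Y_n)\ge cn^{-3/4}$, and $D_m(Y_n)\ge cn^{-3/4}$ for every $m\le M$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:example}.
\end{proof}

Now fix a nonempty finite set $S\subset\R$, independent of $n$, with smallest element $m_1$. The upper relations on $S$ involve only the law of $Y$ given $Y>m_1$. We therefore define
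\begin{align*}
\Delta_n^+(S)&=\sup\{D_{m_1}(Y):\ \PP(Y>m_1)>0,\ \eqref{eq:U}\text{ holds at every }m\in S\},\\
\Delta_n(S)&=\sup\{D(Y):\ \eqref{eq:U}\text{ and }\eqref{eq:V}\text{ hold at every }m\in S\}.
\end{align*}
We call $S$ \emph{degenerate} if $|S|\le2$ or $S=\{-m,0,m\}$ for some $m>0$. ``Almost every $S$'' refers to Lebesgue measure on the sets of a given cardinality.

\begin{theorem}\label{th:upper}
For the upper relations alone, the following statements hold as $n\to\infty$.
\begin{enumerate}
\item[(1)] If $S$ is degenerate, then $\Delta_n^+(S)\ge c$.
\item[(2)] If $S$ is not degenerate, then $\Delta_n^+(S)\to0$ and $\Delta_n^+(S)\ge cn^{-3/4}$.
\item[(3)] For every nondegenerate $S\subset\Q$, and for almost every $S$ with $|S|\ge3$, we have $\Delta_n^+(S)\asymp n^{-3/4}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices \ref{app:lower} and \ref{app:upper}.
\end{proof}

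When the lower relations are added, an intermediate rate appears.

\begin{theorem}\label{th:both}
Let
\[
r_n(S)=\begin{cases}
1&\text{if }|S|=1,\\
n^{-1/2}&\text{if }|S|=2\text{ or }S=\{-m,0,m\}\text{ with }m>0,\\
n^{-3/4}&\text{otherwise.}
\end{cases}
\]
\begin{enumerate}
\item[(1)] For every $S$ we have $\Delta_n(S)\ge c\,r_n(S)$.
\item[(2)] For every $S\subset\Q$, and for almost every $S$, we have $\Delta_n(S)\asymp r_n(S)$.
\item[(3)] For every nondegenerate $S$ we have $\Delta_n(S)\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices \ref{app:lower} and \ref{app:both}.
\end{proof}

No density, symmetry or shape condition is imposed on $Y$. Together with Proposition \ref{prop:example}, the theorem shows that the relations at $0,1,2$ already give the same order of accuracy as the values of all partial moments of orders $0,\ldots,n-1$ at all thresholds $m\le M$.

\begin{remark}
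The exponents can be read from Lemma \ref{lem:angle}. The law of $\theta(T_n)$ lives on the scale $n^{-1/2}$. Polynomials of degree $n$ resolve lengths $n^{-1}$ in the middle of an arc, and lengths $n^{-5/4}$ at distance $n^{-1/2}$ from its ends. Two thresholds need information to travel along whole arcs, which gives $n^{-1/2}$. A nondegenerate triple needs only the ends, which gives $n^{-3/4}$. We do not know whether the upper rates hold for all real $S$.
\end{remark}

By \eqref{eq:angle}, $T_n$ also satisfies \eqref{eq:U} for real $j\in[1,n]$; see also \citet{BMP24}. The last result of this section shows that the barrier $n^{-3/4}$ comes from using integer orders.

\begin{proposition}\label{prop:real}
Let $n\ge2$ and $\PP(Y>0)>0$. If the identity in \eqref{eq:U} holds at $m=0,1,2$ for all real $j\in[1,n]$, then $D_0(Y)=0$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:real}.
\end{proof}

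\section{On the $L_p$-quantiles over a central range of levels}\label{sec:lp}
For $j\in\{1,\ldots,n\}$ and $\tau\in(0,1)$, the $L_j$-quantile $\rho_{j,\tau}(Y)$ is the solution $m$ of
\begin{equation}\label{eq:foc}
\tau\,U_{j-1}(m)=(1-\tau)V_{j-1}(m).
\end{equation}
The solution is unique for $j\ge2$; for $j=1$ we take the smallest one. Theorem 4.1 of \citet{BMP22} states that $\rho_{j,\tau}(T_n)=\rho_{n-j+1,\tau}(T_n)$. We now show that other distributions share all these curves, and hence all these equalities, away from the extreme levels, and we find how different they can be.

\begin{theorem}\label{th:lp}
Fix $\tau_0\in(1/2,1)$. Let $\mathcal C_n$ be the class of all $Y$ such that
\[
\rho_{j,\tau}(Y)=\rho_{j,\tau}(T_n)\qquad\text{for all }j\in\{1,\ldots,n\}\text{ and }\tau\in[1-\tau_0,\tau_0].
\]
Then $\sup_{Y\in\mathcal C_n}D(Y)\asymp n^{-3/4}$.
\end{theorem}
\begin{proof}
For the lower bound, we first bound $\rho_{j,\tau}(T_n)$ uniformly in $j$ and $n\ge6$. By the equality just quoted, we may assume $a=j-1\le(n-1)/2$. For $T_n$,
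\[
\frac{U_{a+2}(0)}{U_a(0)}=\frac{n(a+1)}{n-a-2}\le4(a+1),
\]
so $U_{a+1}(0)\le2\sqrt{a+1}\,U_a(0)$ by the Cauchy--Schwarz inequality. For $m>0$ it follows that
\[
mU_a(m)\le\int_0^\infty U_a(t)\dd t=\frac{U_{a+1}(0)}{a+1}\le2U_a(0)=2V_a(0)\le2V_a(m).
\]
By \eqref{eq:foc}, $\rho_{j,\tau}(T_n)\le2\tau/(1-\tau)$. Hence the variable of Proposition \ref{prop:example} with $M=2\tau_0/(1-\tau_0)$ belongs to $\mathcal C_n$.

For the upper bound, let $Y\in\mathcal C_n$. The case $j=1$ and the bound $f_n\le1/2$ show that $Y$ and $T_n$ have the same distribution function on $J=[1-2\tau_0,2\tau_0-1]$. Each curve $\tau\mapsto\rho_{j,\tau}(T_n)$ is continuous, strictly increasing and zero at $1/2$. So, for each $a=0,\ldots,n-1$, the ratio $R_a=U_a/V_a$ is the same for $Y$ and $T_n$ near zero. For $a\ge1$ we have $U_a'=-aU_{a-1}$ and $V_a'=aV_{a-1}$, whence
\[
R_a'(0)\,V_a(0)=-a\{U_{a-1}(0)+R_a(0)V_{a-1}(0)\}<0 .
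\]
By induction on $a$, all the $U_a(0)$ and $V_a(0)$ are those of $T_n$. Successive integration extends this equality to $J$. Thus $Y$ satisfies \eqref{eq:U} and \eqref{eq:V} on a fixed nondegenerate rational triple in $J$, and Theorem \ref{th:both} applies.
\end{proof}

\appendix
\section{Appendix}
We use one parametrization of the arc $[0,\ell]$ several times. Here $\ell=\theta(m)$ with $m$ fixed, so $\ell=\pi/2+O(n^{-1/2})$ and we may assume $1<\ell<2\pi/3$. Put
\begin{equation}\label{eq:param}
s=\sin(\ell/2),\qquad u=u(\omega)=\arcsin(s\cos\omega),\qquad x=\ell/2+u .
\end{equation}
As $\omega$ goes from $0$ to $\pi$, $x$ decreases from $\ell$ to $0$, and $\cos u\ge1/2$. Let $\epsilon=1$ if $n$ is odd and $\epsilon=0$ if $n$ is even. Expanding in the monomials $\sin^au\cos^{n-1-a}u$ shows that the members of $\Pn$ that are odd in $u$ are exactly the functions
\begin{equation}\label{eq:odd}
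\cos^\epsilon u\;Q(\sin u),\qquad Q\text{ an odd polynomial of degree at most }n-1-\epsilon .
\end{equation}

\subsection{Proof of Proposition \ref{prop:example}}\label{app:example}
For a measurable $g$ on $(0,\pi)$ with $|g|\le1/2$, let $Y_g$ have density proportional to $f_n(y)\{1+g(\theta(y))\}$. Its angular measure is proportional to $(1+g)\dd x$. So $Y_g$ satisfies a set of relations precisely when $g\dd x$ is balanced on the corresponding arcs.

\begin{lemma}\label{lem:osc}
Suppose that $g\ge1/8$ on an interval $J$ and $g\le-1/8$ on an interval $J'$. Suppose that both have length at least $\delta$ and lie within $O(n^{-1/2})$ of $\pi/2$. Then $D(Y_g)\ge c\sqrt n\,\delta$. The same bound holds for $D_m(Y_g)$ if $J,J'\subset(0,\theta(m))$.
\end{lemma}
\begin{proof}
In both cases the likelihood ratio of the two laws is $(1+g)/Z$ for a constant $Z$. It is at least $9/8$ on $J$ if $Z\le1$, and at most $7/8$ on $J'$ if $Z\ge1$. The density $f_n(0)\sqrt n\sin^{n-1}x$ of $\theta(T_n)$ is at least $c\sqrt n$ on both intervals. So the two probabilities of one of them differ by at least $c\sqrt n\,\delta$, and the Kolmogorov distance is at least half of this difference.
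\end{proof}

Use \eqref{eq:param} with $\ell=\theta(M)$, and set
\[
g=\tfrac12\cos^{1-\epsilon}u\,\sin(2n\omega)\quad\text{on }(0,\ell),\qquad g=0\quad\text{on }[\ell,\pi).
\]
This function is continuous. On $(0,\ell)$ it is odd in $u$, so it is orthogonal there to the even members of $\Pn$. Its integral against \eqref{eq:odd} is
\[
\frac s2\int_0^\pi\sin(2n\omega)\,Q(s\cos\omega)\sin\omega\dd\omega=0,
\]
because $Q(s\cos\omega)\sin\omega$ is a sine polynomial of degree at most $n$. Hence $g$ is orthogonal to $\Pn$. Since $y^a\sin^{n-1}x\in\Pn$ for $y=\sqrt n\cot x$, we get
\[
\int_M^\infty y^a g(\theta(y))f_n(y)\dd y=0,\qquad a=0,\ldots,n-1.
\]
Thus $f_n(1+g\circ\theta)$ is a probability density, it equals $f_n$ on $(-\infty,M]$, and $Y_n=Y_g$ satisfies (1).

On the range $n^{-1/4}\le\omega\le2n^{-1/4}$ we have $|\mathrm dx/\mathrm d\omega|\asymp n^{-1/4}$ and $\ell-x\asymp n^{-1/2}$. This range contains intervals of length $\pi/(3n)$ on which $\sin(2n\omega)\ge1/2$ and on which $\sin(2n\omega)\le-1/2$. Lemma \ref{lem:osc} with $\delta\asymp n^{-5/4}$ gives (2). \qed

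\subsection{Proof of the lower bounds in Theorems \ref{th:upper} and \ref{th:both}}\label{app:lower}
The bounds of order $n^{-3/4}$ follow from Proposition \ref{prop:example} with $M=\max S$.

Let $S$ be degenerate. The angles of its elements, in decreasing order, have the form $\ell_i=\ell_1-(i-1)d$ with $d\asymp n^{-1/2}$; for $|S|=1$ we choose $d=n^{-1/2}$. Let
\[
g(x)=\tfrac12\cos\{2\pi(x-\ell_1/2)/d\}\,\one_{(0,\ell_1)}(x).
\]
This function is symmetric on every $(0,\ell_i)$ and zero on $(\ell_1,\pi)$. Lemma \ref{lem:osc} with $\delta\asymp d$ gives $\Delta_n^+(S)\ge c$, and also $\Delta_n(S)\ge c$ when $|S|=1$.

It remains to prove $\Delta_n(S)\ge cn^{-1/2}$ for degenerate $S$. Choose $\xi\in(2\pi/d)\Z$ with $100n\le\xi\le200n$. Let $\lambda$ be the convolution of the $n$ uniform laws on $[-\pi/(\xi+k),\pi/(\xi+k)]$, where $k$ runs over the frequencies of $\Pn$. It is symmetric, it is supported in $[-0.04,0.04]$, and its Fourier transform vanishes at all the points $\pm\xi+k$. Consequently, for every bounded interval $J$,
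\begin{equation}\label{eq:box}
\int_\R(\one_J*\lambda)(x)\cos\{\xi(x-\ell_1)\}P(x)\dd x=0,\qquad P\in\Pn.
\end{equation}
Define
\[
G(x)=\tfrac12(\one_{[-0.2,\,0.2]}*\lambda)(x)\cos(\xi x),\qquad g_i(x)=G(x)+G(x-\ell_i)+G(x-\pi).
\]
The function $G$ is even and the three summands have disjoint supports. So $|g_i|\le1/2$, and $g_i$ is symmetric on $(0,\ell_i)$ and on $(\ell_i,\pi)$. Since $\xi(\ell_1-\ell_i)\in2\pi\Z$,
\[
g_1(x)-g_i(x)=\tfrac12\{(\one_{J_+}-\one_{J_-})*\lambda\}(x)\cos\{\xi(x-\ell_1)\},\qquad J_\pm=[\ell_i\pm0.2,\ \ell_1\pm0.2].
\]
The term with $J_-$ is supported in $(0,\ell_i)$, and the term with $J_+$ in $(\ell_i,\pi)$. Each is orthogonal to $\Pn$ by \eqref{eq:box}. Therefore $g_1\dd x$ is balanced on both arcs, for every $i$. On $|x-\ell_1|\le0.1$ we have $g_1(x)=\frac12\cos\{\xi(x-\ell_1)\}$, so Lemma \ref{lem:osc} applies to $g_1$ with $\delta\asymp1/n$. \qed

\subsection{Three lemmas for the upper bounds}\label{app:lemmas}
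Call a function $\psi(t)=\chi(t)e^{\ii\zeta t}$ on $[0,\infty)$ \emph{admissible} if $\chi\in C^\infty[0,\infty)$, $\zeta\in\R$ and, for some $R\in[1,\sqrt n]$,
\[
\chi(t)=0\ \text{ for }t\ge R,\qquad|\zeta|\le\frac{n^{3/4}}{12\sqrt R},\qquad\sup|\chi^{(r)}|\le C_r\ \text{ for all }r\ge0 .
\]
The constants $C_r$ are independent of $n$, and $\chi$ need not vanish at zero. We write $\negl$ for a quantity that is $O(n^{-A})$ for every $A$, uniformly in $Y$ and in all admissible functions with the given $C_r$.

\begin{lemma}\label{lem:approx}
Let $m$ be fixed and $\ell=\theta(m)$. Let $\eta$ be a positive measure of mass at most one that is balanced on $(0,\ell)$. Then:
\begin{enumerate}
\item[(1)] $\left|\int_0^\ell\{e^{\ii\xi x}-e^{\ii\xi(\ell-x)}\}\dd\eta\right|\le Ce^{-cn}$ for real $\xi$ with $|\xi|\le c_0n$, where $c_0>0$ is an absolute constant;
\item[(2)] $\int_0^\ell\{\psi(\sqrt n(\ell-x))-\psi(\sqrt n\,x)\}\dd\eta=\negl$ for admissible $\psi$.
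\end{enumerate}
\end{lemma}
\begin{proof}
For $\varphi\in C^\infty[0,\ell]$, the function $F(\omega)=\varphi(\ell/2+u(\omega))/\cos^\epsilon u(\omega)$ is smooth, even and $2\pi$-periodic. Let $F_k$ be its Fourier coefficients. Its partial Fourier sum over $|k|\le n-2$ equals $Q(\sin u)$ for a polynomial $Q$ of degree at most $n-2$. By \eqref{eq:odd}, the odd part of $\cos^\epsilon u\,Q(\sin u)$ belongs to $\Pn$, so its integral against $\eta$ over $(0,\ell)$ is zero. Hence
\begin{equation}\label{eq:tail}
\left|\int_0^\ell\{\varphi(x)-\varphi(\ell-x)\}\dd\eta\right|\le2\sum_{|k|\ge n-1}|F_k|.
\end{equation}

(1) On the strip $|\operatorname{Im}\omega|\le1/4$ we have $|s\cos\omega|<0.9$. So $u$ and $1/\cos u$ are holomorphic and uniformly bounded there. For $\varphi(x)=e^{\ii\xi x}$, shifting the contour gives $|F_k|\le Ce^{C|\xi|-|k|/4}$. Now use \eqref{eq:tail} with $c_0$ small.

(2) Take $\varphi(x)=\psi(\sqrt n(\ell-x))$ and put $t(\omega)=\sqrt n\{\ell/2-u(\omega)\}$. Then
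\[
F_k=\frac1{2\pi}\int_{-\pi}^\pi A(\omega)e^{\ii\Phi(\omega)}\dd\omega,\qquad A=\frac{\chi(t(\omega))}{\cos^\epsilon u(\omega)},\qquad\Phi=\zeta t(\omega)-k\omega .
\]
We have $\ell/2-u\ge s(1-\cos\omega)$ and $(u')^2\le4s^2\sin^2\omega\le8s(1-\cos\omega)$. Therefore
\[
|t'(\omega)|\le3n^{1/4}\sqrt{t(\omega)}.
\]
On the support of $A$ we have $t\le R$, so $|\zeta t'|\le n/4$ and $|\Phi'|\ge|k|/2$ for $|k|\ge n-1$.

Every derivative of $t$ is $O(\sqrt n)$. Thus $A^{(r)}=O(n^{r/2})$, and every derivative of $\Phi$ of order at least two is $O(n^{5/4})$. It follows that $(1/\Phi')^{(r)}=O(n^{r/2}/|k|)$ on the support of $A$. We integrate by parts $r$ times, with no boundary terms by periodicity, and obtain $F_k=O((\sqrt n/|k|)^r)$. For $r\ge2$ the right side of \eqref{eq:tail} is then $O(n^{1-r/2})$, and $r$ is arbitrary.
\end{proof}

For the next two lemmas, suppose that $\PP(Y>m_1)>0$ and that $Y$ satisfies the upper relations at two fixed thresholds $m_1<m_2$, and possibly at a third one $m_3>m_2$. Put
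\[
\ell_i=\theta(m_i),\qquad t_i=\sqrt n(\ell_1-\ell_i),\qquad\alpha=t_2,\qquad L=\sqrt n\,\ell_1 .
\]
Then $t_i\to m_i-m_1$ and $L/\sqrt n\to\pi/2$. Restrict the angular measure to $(0,\ell_1)$, normalize it to mass one, and let $\kappa$ be its image under $t=\sqrt n(\ell_1-x)$.

If $\psi$ is admissible, then $\psi(\sqrt n\,x)=0$ for $x\ge1$, so its integral over $(0,\ell_i)$ does not depend on $i$. Lemma \ref{lem:approx}(2) therefore gives
\begin{equation}\label{eq:shift}
\int_{t>t_i}\psi(t-t_i)\dd\kappa=\int\psi\dd\kappa+\negl,\qquad
\int\psi(L-t)\dd\kappa=\int\psi\dd\kappa+\negl .
\end{equation}
Let $\kappa^*$ be the $\alpha$-periodic measure on $(0,\infty)$ that agrees with $\kappa$ on $(0,\alpha]$, and let
\[
a_k=\int_0^\alpha e^{2\pi\ii kt/\alpha}\dd\kappa(t),\qquad k\in\Z .
\]

\begin{lemma}\label{lem:periodic}
For admissible $\psi$ we have $\int\psi\dd\kappa=\int\psi\dd\kappa^*+\negl$. Moreover, $a_0\ge cn^{-1/2}$.
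\end{lemma}
\begin{proof}
The functions $\psi(\cdot+h\alpha)$, $h=0,1,\ldots$, are admissible, and only $O(\sqrt n)$ of them are nonzero. Let $I_h=\int\psi(t+h\alpha)\dd\kappa$. The first identity in \eqref{eq:shift}, applied with $i=2$ to $\psi(\cdot+(h+1)\alpha)$, gives
\[
I_h-I_{h+1}=\int_0^\alpha\psi(t+h\alpha)\dd\kappa+\negl .
\]
Summing over $h$ proves the first statement.

Next, take an admissible $\chi$ with $\zeta=0$, $0\le\chi\le1$ and $\chi=1$ on $[0,0.8\sqrt n]$. Since $\pi/4<0.8$, we have $\chi(t)+\chi(L-t)\ge1$ on $(0,L)$. By \eqref{eq:shift} and the first statement,
\[
1\le2\int\chi\dd\kappa^*+\negl\le C\sqrt n\,a_0+\negl .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:reduction}
Let $K$ be an integer with $1\le K\le n^{3/4}$. If $|a_k|\le n^{-3}$ for $1\le k\le K$, then $D_{m_1}(Y)\le C/K$, where $C$ does not depend on $K$.
\end{lemma}
\begin{proof}
Let $1\le r\le n^{1/4}$, and let $I\subset[0,r]$ be a closed interval of length at most $\alpha/4$. Choose a smooth $\chi$ with values in $[0,1]$ that equals one on $I$ and vanishes at distance at least $\min(1,\alpha/4)$ from $I$. Its derivatives can be bounded independently of $I$ and $n$. Let $\sigma^\pm$ be the polynomials \eqref{eq:selberg} of degree
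\[
K_r=\min\left\{K,\left\lfloor\frac{\alpha n^{3/4}}{24\pi\sqrt{r+1}}\right\rfloor\right\}\ge\frac{cK}{\sqrt r}.
\]
Each $\chi\sigma^\pm$ is a combination, with bounded coefficients, of $O(n^{3/4})$ admissible functions with $R=r+1$. So Lemma \ref{lem:periodic} applies to it.

Let $W\subset[0,\infty)$ be a half-open interval of length $\alpha$ that contains the support of $\chi$ in $[0,\infty)$. Then $W\cap(I+\alpha\Z)=I$, and on $W$
\[
\sigma^-\le\chi\sigma^-\le\one_I\le\chi\sigma^+\le\sigma^+ .
\]
Integrate the two inner inequalities against $\kappa$, and the two outer ones against $\kappa^*$. By Lemma \ref{lem:periodic}, $\kappa(I)$ lies, up to $\negl$, between the two numbers
\[
\int_W\sigma^\pm\dd\kappa^*=\sum_{|k|\le K_r}\sigma^\pm_ka_k=a_0\left(\frac{|I|}\alpha\pm\frac1{K_r+1}\right)+O(n^{-2}).
\]
Since $a_0/K\ge cn^{-5/4}$, this gives $|(\alpha/a_0)\kappa(I)-|I||\le C\sqrt r/K$. Adding such intervals, we obtain
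\begin{equation}\label{eq:disc}
\left|\frac\alpha{a_0}\kappa((0,t])-t\right|\le\frac{C(1+t)^{3/2}}K,\qquad0\le t\le n^{1/4}.
\end{equation}

In the variable $t$, which increases with $y$, the conditional laws of $Y$ and $T_n$ are proportional to $w\dd\kappa$ and $w\dd t$ on $(0,L)$. Here
\[
w(t)=\cos^{n-1}\left(\frac{t+s_1}{\sqrt n}\right),\qquad s_1=\sqrt n\arctan(m_1/\sqrt n)\to m_1 .
\]
The inequality $\cos z\le e^{-z^2/2}$ for $|z|\le\pi/2$ gives $w(t)+|w'(t)|\le Ce^{-t}$. We integrate by parts, using \eqref{eq:disc}, up to $n^{1/4}$. The rest of the range contributes at most $C\sqrt n\exp(-n^{1/4})$. Hence
\[
\sup_{0\le t\le L}\left|\frac\alpha{a_0}\int_0^tw\dd\kappa-\int_0^tw(v)\dd v\right|\le\frac CK .
\]
As $\int_0^Lw(v)\dd v\ge c$, normalizing the two measures completes the proof.
\end{proof}

\subsection{Proof of the upper bounds in Theorem \ref{th:upper}}\label{app:upper}
A nondegenerate $S$ contains a nondegenerate triple $m_1<m_2<m_3$ with $m_1=\min S$. Indeed, at most one third point completes its two smallest elements to a degenerate triple. We use only the relations on this triple, and set
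\[
\gamma_n=\frac{t_3}{\alpha}\longrightarrow\gamma=\frac{m_3-m_1}{m_2-m_1}.
\]

Fix a smooth $\chi_0$, supported in $(0,3)$, whose integer translates sum to one. Let $\psi(t)=\chi_0(t/\alpha)e^{2\pi\ii kt/\alpha}$ for $t\in\R$. There is $c_1\in(0,1)$ such that both $\psi$ and $\psi(\cdot-t_3)$ are admissible for $1\le k\le c_1n^{3/4}$. Their integrals against $\kappa^*$ are $a_k$ and $e^{-2\pi\ii k\gamma_n}a_k$. By \eqref{eq:shift}, their integrals against $\kappa$ differ by $\negl$. Lemma \ref{lem:periodic} thus gives
\[
\|k\gamma_n\|\,|a_k|=\negl,\qquad1\le k\le c_1n^{3/4}.
\]
By Lemma \ref{lem:reduction}, we have $\Delta_n^+(S)\le C/K$ whenever $K\le c_1n^{3/4}$ and
\begin{equation}\label{eq:dioph}
\|k\gamma_n\|\ge n^{-3}\qquad\text{for }1\le k\le K.
\end{equation}
We check this condition in three cases.

\emph{Rational $\gamma$.} This case includes $S\subset\Q$. Let
\[
p_n(y)=\sqrt n\arctan(y/\sqrt n)=y-\frac{y^3}{3n}+\frac{y^5}{5n^2}+O(n^{-3}).
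\]
In terms of the second divided difference,
\[
\alpha(\gamma_n-\gamma)=(m_3-m_1)(m_3-m_2)\,p_n[m_1,m_2,m_3].
\]
Let $e_1,e_2,e_3$ be the elementary symmetric functions of the triple. The second divided differences of $y$, $y^3$ and $y^5$ are $0$, $e_1$ and $e_1^3-2e_1e_2+e_3$. The last two vanish together only if $e_1=e_3=0$, that is, only for a triple $\{-m,0,m\}$. Hence
\[
cn^{-2}\le|\gamma_n-\gamma|\le Cn^{-1}.
\]
For $1\le k\le n^{3/4}$ this gives $cn^{-2}\le|k\gamma_n-k\gamma|\le Cn^{-1/4}$. The number $k\gamma$ is either an integer or at distance at least $1/q$ from the integers, where $q$ is the denominator of $\gamma$. So \eqref{eq:dioph} holds with $K=\lfloor c_1n^{3/4}\rfloor$, and $\Delta_n^+(S)\le Cn^{-3/4}$.

\emph{Irrational $\gamma$.} For each fixed $K$, condition \eqref{eq:dioph} holds for all large $n$. Thus $\limsup_n\Delta_n^+(S)\le C/K$ for every $K$. Together with the first case, this proves the convergence in (2).

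\emph{Almost every $S$.} Fix $m_1$ and $m_2$, and let $m_3$ vary in a compact interval. The derivative $\partial\gamma_n/\partial m_3$ lies between two positive constants. So, for each $k\ge1$, the set where $\|k\gamma_n\|<n^{-3}$ has measure at most $Cn^{-3}$. The sum of these bounds over $k\le n$ and over $n$ is finite. By the Borel--Cantelli lemma and Fubini's theorem, almost every triple satisfies \eqref{eq:dioph} with $K=\lfloor c_1n^{3/4}\rfloor$ for all large $n$. This completes (3). \qed

\subsection{Proof of the upper bounds in Theorem \ref{th:both}}\label{app:both}
There is nothing to prove if $|S|=1$. Otherwise, let $Y$ satisfy both sets of relations on $S$, and let $m<m'$ belong to $S$. At least one of $\PP(Y>m)$ and $\PP(Y<m')$ is positive. The bound on $a_0$ in Lemma \ref{lem:periodic}, applied to $Y$ or to $-Y$, gives $\PP(m<Y<m')>0$. So both are positive. We claim that
\begin{equation}\label{eq:glue}
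D(Y)\le C\delta,\qquad\text{where }\delta=D_m(Y)+D_{-m'}(-Y).
\end{equation}
The ratios $p=\PP(Y>m)/\PP(T_n>m)$ and $q=\PP(Y<m')/\PP(T_n<m')$ are bounded. For intervals $I\subset(m,\infty)$ we have $\PP(Y\in I)=p\,\PP(T_n\in I)+O(\delta)$. For intervals $I\subset(-\infty,m')$ the same holds with $q$. Taking $I=(m,m')$ gives $p-q=O(\delta)$. Comparing total masses then gives $p=1+O(\delta)$, and \eqref{eq:glue} follows.

If $S$ is nondegenerate, apply \eqref{eq:glue} with $m=\min S$ and $m'=\max S$. This gives
\[
\Delta_n(S)\le C\{\Delta_n^+(S)+\Delta_n^+(-S)\},
\]
and Theorem \ref{th:upper} proves the assertions for such sets.

It remains to prove $\Delta_n(\{m_1,m_2\})\le Cn^{-1/2}$ for rational pairs and for almost all pairs. A rational triple $\{-m,0,m\}$ is then covered because it contains a rational pair. Use the notation of Appendix \ref{app:lemmas}, and put $d=\ell_1-\ell_2\asymp n^{-1/2}$. Lemma \ref{lem:periodic}, for $Y$ and for $-Y$, gives
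\begin{equation}\label{eq:mass}
\eta((0,\pi))\le C\sqrt n\,\eta((\ell_2,\ell_1)).
\end{equation}
Let $K=\lfloor c_2\sqrt n\rfloor$, with $c_2\in(0,1)$ so small that $\xi=2\pi k/d\le c_0n$ for $1\le k\le K$. For such $k$, put
\[
z=e^{\ii\xi\ell_1}=e^{\ii\xi\ell_2},\qquad b=\int_{\ell_2}^{\ell_1}e^{\ii\xi x}\dd\eta .
\]
Apply Lemma \ref{lem:approx}(1) on $(0,\ell_1)$ and $(0,\ell_2)$, and subtract. Do the same on $(\ell_2,\pi)$ and $(\ell_1,\pi)$, by means of $x\mapsto\pi-x$. We obtain
\[
|b-z\bar b|+|b-ze^{\ii\xi\pi}\bar b|\le Ce^{-cn}\eta((0,\pi)).
\]
Since $|a_k|=|b|/\eta((0,\ell_1))$, this and \eqref{eq:mass} imply
\[
\|k\pi/d\|\,|a_k|\le C\sqrt n\,e^{-cn}.
\]
Suppose that, for all large $n$,
\begin{equation}\label{eq:dioph2}
\|k\pi/d\|\ge e^{-\sqrt n}\qquad\text{for }1\le k\le\sqrt n .
\end{equation}
Then Lemma \ref{lem:reduction} gives $D_{m_1}(Y)\le Cn^{-1/2}$. The same argument applies to $-Y$, which has the same $d$, and \eqref{eq:glue} gives the required bound.

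We now verify \eqref{eq:dioph2}. We have $\tan d=\sqrt n(m_2-m_1)/(n+m_1m_2)$. If $m_1,m_2\in\Q$, then $\cos2d$ is rational, with numerator and denominator $O(n^2)$. Hence $e^{2\ii d}$, a root of $X^2-2X\cos2d+1$, satisfies the hypothesis of \eqref{eq:baker} with $H=O(n^2)$. Only finitely many roots of unity have degree at most two, and $0<d\to0$. So $d/\pi$ is irrational for large $n$. The integer $h$ nearest to $k\pi/d$ is $O(n)$, and \eqref{eq:baker} gives $\|k\pi/d\|\ge\exp(-C\log^2n)$. This implies \eqref{eq:dioph2}.

Finally, fix a real $m_1$ and let $m_2$ vary in a compact subinterval of $(m_1,\infty)$. The derivative of $k\pi/d$ with respect to $m_2$ has modulus of exact order $k\sqrt n$. The set where \eqref{eq:dioph2} fails therefore has measure at most $C\sqrt n\,e^{-\sqrt n}$. The Borel--Cantelli lemma gives \eqref{eq:dioph2} for almost all pairs. \qed

\subsection{Proof of Proposition \ref{prop:real}}\label{app:real}
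Let $\ell=\theta(m)$ with $m\in\{0,1,2\}$. The map $x\mapsto\log\{\sin(\ell-x)/\sin x\}$ is a bijection of $(0,\ell)$ onto $\R$, and it changes sign under $x\mapsto\ell-x$. Consider the image under this map of the measure $\{\sin x\sin(\ell-x)\}^{(n-1)/2}\eta(\mathrm dx)$. By \eqref{eq:angle} and the hypothesis, its moment generating function is finite and even near zero. So the image is symmetric, and $\eta$ is symmetric on $(0,\ell)$.

Let $A=\arctan(1/\sqrt n)$ and $B=\arctan(2/\sqrt n)$. Composing the reflections shows that $\eta$ has periods $A$ and $B$ on $(0,\pi/2)$. Since $\tan A\tan B=2/n\le1$, we have $A+B\le\pi/2$. The restriction of $\eta$ to $(0,A+B)$ is therefore invariant under rotation by $A$ modulo $A+B$. If $B/A$ is irrational, this restriction is a multiple of Lebesgue measure. By periodicity the same then holds on $(0,\pi/2)$, which means that $D_0(Y)=0$.

Suppose instead that $pA=qB$ with positive integers $p,q$. As $A<B<2A$, we have $1<p/q<2$. The rational numbers
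\[
2\cos2A=2-\frac4{n+1},\qquad2\cos2B=2-\frac{16}{n+4}
\]
have reduced denominators $N_1\mid n+1$ and $N_2\mid n+4$. Since $2\cos(pv)$ is a monic integer polynomial of degree $p$ in $2\cos v$, we get $N_1^p=N_2^q$. Also $\gcd(N_1,N_2)$ divides $3$. So $N_1=3^a$ and $N_2=3^b$, with $pa=qb$ and $\min(a,b)\le1$. If $a>0$, then $a=1$ and $1<b<2$, which is impossible. If $a=b=0$, then $n+1\mid4$ and $n+4\mid16$, which is impossible for $n\ge2$. \qed

\end{document}
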